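# The von Mises Method and the Best Norm in which ∫F dG is Continuous

Claude

*Autonomous unpublished manuscript*

We determine how fast the empirical distribution function $F_n$ can converge in a norm on the signed measures on $\mathbb R^d$ which satisfies $|\int x\,dy|\le\|x\|\,\|y\|$. If $F$ has a density, then for every such norm $\|F_n-F\|^2$ is, in probability, asymptotically at least $(\log n)^d/(d!\,\pi^d n)$. We construct a single norm which attains this bound, constant included, for every $F$ with a density, and which satisfies an upper bound of the same order uniformly over all $F$. We also consider the Nelson–Aalen and Kaplan–Meier estimators at a fixed time inside the range of observation. When censored and uncensored observations have overlapping densities before that time, $\sqrt{(\log n)/n}$ is the best rate in any measurable norm for which these functionals have a quadratic remainder.

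*Key Words and Phrases:* von Mises method, Fréchet differentiation, compact differentiation, Wilcoxon statistic, $p$-variation, censored data.

*Mathematics classification:* Primary: 62G30, 62G20. Secondary: 60B12, 26A42.

## 1. INTRODUCTION

Many non-parametric statistics are built from the integral of one empirical distribution function with respect to another. The Wilcoxon statistic is the simplest, and the same operation occurs in the likelihood equations of survival analysis. The von Mises method treats such a statistic in two separate steps. One shows that the functional is smooth in some norm, and one shows that $F_n-F$ is small in that norm. A stronger norm helps the first step and hinders the second.

GILL (1987; Lemma 3) shows that $(x,y)\mapsto\int x\,dy$ is compactly differentiable in the supremum norm, subject to a bound on the variation. He also observes that it is not continuously differentiable. This prevents him from applying the implicit function theorem of REEDS (1976) to non-parametric maximum likelihood estimators, and he reports (Section 2.2) that he found no other topology which removes the difficulty. Our aim is to find exactly what it costs to make the integral smooth by a change of norm.

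The best known remedy is the $p$-variation calculus of DUDLEY (1992, 1997); see also DUDLEY & NORVAIŠA (1999). On the line, the inequality of YOUNG (1936) makes the integral a bounded bilinear form in the $p$-variation norm for each $p<2$. For continuous $F$, this norm of $F_n-F$ has exact order $n^{1/p-1}$ (QIAN, 1998), so a power of $n$ is lost. At the critical exponent, FRIZ & SEEGER (2021) treat integration in Besov spaces such as $B^{1/2}_{2,2}$, but that space contains no function with a jump.

On the negative side, LYONS (1991) proved that the integral has no continuous extension to a Banach space of paths carrying Wiener measure. This is the closest earlier result. It points to the failure of the rate $n^{-1/2}$ without saying what rate is possible. DUDLEY (1994) has optimality results for two other functionals, composition and inversion.

We show that the smallest possible loss, for any distribution on $\mathbb R^d$ with a density, is asymptotically the factor
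$$\big((\log n)^d/(d!\,\pi^d)\big)^{1/2}.$$
One norm achieves this for all densities at once. The lower bound only uses the norm inequality at empirical distributions, so the way in which the functional is extended elsewhere plays no role. For independent samples the remainder $\int(F_n-F)\,d(G_n-G)$ is $O_P(1/n)$. The logarithm is therefore entirely the cost of keeping the analytic and probabilistic steps apart.

The constant arises as follows. A sample of size $n$ behaves like Gaussian noise at about $n$ frequencies. A norm has to cope with every pair of typical samples, including pairs whose Fourier coefficients are lined up at those frequencies. For such a pair, $n$ times the remainder is about the sum of the $n$ largest absolute Fourier coefficients of the kernel $1\{s\le t\}$. Pairing a random Fourier series with its conjugate is the idea behind Lyons' theorem. Related logarithms occur for triangular matrices (KWAPIEŃ & PEŁCZYŃSKI, 1970) and their tensor powers (MATOUŠEK, NIKOLOV & TALWAR, 2020). The work here lies in controlling the remaining frequencies, where the atoms of $F_n$ matter, and in finding one norm for all $n$ and $F$.

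Section 2 states the main results and constructs a norm of the right order. Section 3 finds the constant, and Section 4 treats censored data.

## 2. ADMISSIBLE NORMS

### 2.1. How weak can the norm be?

Let $\mathcal M$ be the space of finite signed Borel measures on $\mathbb R^d$, identified with their distribution functions. Write $\|\mu\|_v$ for total variation and $\|\mu\|_\infty=\sup_t|\mu(-\infty,t]|$. With the coordinatewise order, put
$$\phi(\mu,\nu)=\int\mu(-\infty,t]\,\nu(dt)=\int\nu[s,\infty)\,\mu(ds).$$
By bilinearity, the remainder in the linear approximation of $\phi(F+\mu,G+\nu)$ at $(F,G)$ is $\phi(\mu,\nu)$.

DEFINITION 1. A norm on $\mathcal M$ is *admissible* if
$$|\phi(\mu,\nu)|\le\|\mu\|\,\|\nu\|\quad\text{for all }\mu,\nu\in\mathcal M.\tag{1}$$

In an admissible norm, $\phi$ is infinitely Fréchet differentiable. Conversely, suppose $\phi$ is continuous for some norm at just one point $(F,G)$ of $\mathcal M^2$. The identity
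$$\phi(\mu,\nu)=\phi(F+\mu,G+\nu)-\phi(F+\mu,G)-\phi(F,G+\nu)+\phi(F,G)$$
shows that $\phi$ is bounded near zero, so a multiple of the norm is admissible. Thus (1) only fixes the scale.

Let $F_n$ be the empirical distribution of $n$ independent observations from $F$, and put
$$\alpha_n=\sqrt n\,(F_n-F),\qquad \kappa_d=\frac1{d!\,\pi^d},\qquad \rho_n=\Big(\frac{\kappa_d(\log n)^d}{n}\Big)^{1/2}.$$
We write $P^*$ for outer probability. A statement holds *with probability tending to one* if it holds on measurable events whose probabilities tend to one. The letters $c,C$ denote positive constants which may change from line to line; in Sections 2 and 3 they depend only on $d$. Densities are Lebesgue densities.

THEOREM 1. (LOWER BOUND.) *Suppose $F$ has a density. For each $n$ let $\|\cdot\|_n$ be a seminorm which satisfies* (1) *whenever $F+\mu$ and $F+\nu$ are empirical distributions of $n$ points. Then for every $\epsilon\in(0,1)$,*
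$$P^*\big(\|F_n-F\|_n\le(1-\epsilon)\rho_n\big)\to0 .$$

THEOREM 2. (THE BOUND IS ATTAINED.) *There is an admissible norm, depending only on $d$, with $c\|\mu\|_\infty\le\|\mu\|\le C\|\mu\|_v$, such that*

(i) *$\|F_n-F\|/\rho_n\to1$ in outer probability for every $F$ with a density;*

(ii) *for every distribution $F$, every $n\ge1$ and every $x>0$,*
$$P^*\big(\|\alpha_n\|>C(\log 2n)^{d/2}+Cx\big)\le e^{-x^2}.$$

REMARK 1. Some condition on $F$ is needed in Theorem 1. If $F$ has finite support, then $F_n-F$ lies in a finite-dimensional space and is $O_P(n^{-1/2})$ in every norm.

REMARK 2. Theorem 2 concerns the definite integral. We do not assert that the indefinite integral is bounded as a map into the same normed space.

We shall use two standard inequalities for a square integrable function $U$ of $n$ independent variables; see BOUCHERON, LUGOSI & MASSART (2013). The Efron–Stein inequality states that $\operatorname{var}U\le\sum_iE(U-U^{(i)})_+^2$, where $U^{(i)}$ is computed with the $i$th variable replaced by an independent copy. The bounded differences inequality states that if changing one variable changes $U$ by at most $a$, then $P(U>EU+t)\le\exp(-2t^2/(na^2))$.

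### 2.2. Making a norm from a set of measures

To construct a norm, it is enough to check (1) on the measures which we want in its unit ball.

LEMMA 1. *Suppose $\mathcal A\subset\mathcal M$ satisfies $|\phi|\le1$ on $\mathcal A\times\mathcal A$ and contains $c\delta_x$ for all $x$. Let $\mathcal F$ be the class of bounded Borel functions $f$ with $|\int f\,d\nu|\le1$ for all $\nu\in\mathcal A$. Then*
$$\|\mu\|=\sup_{f\in\mathcal F}\Big|\int f\,d\mu\Big|$$
*is an admissible norm, is at most $1$ on $\mathcal A$, and satisfies $c\|\mu\|_\infty\le\|\mu\|\le c^{-1}\|\mu\|_v$.*

PROOF. Members of $\mathcal F$ are bounded by $1/c$, which gives the upper bound. For $\nu\in\mathcal A$ the function $s\mapsto\nu[s,\infty)$ belongs to $\mathcal F$. Hence $|\phi(\mu,\nu)|\le\|\mu\|$ for all $\mu\in\mathcal M$ and $\nu\in\mathcal A$. Taking $\nu=c\delta_t$ gives the lower bound. The same inequality shows that, for $\mu\ne0$, the function $t\mapsto\mu(-\infty,t]/\|\mu\|$ belongs to $\mathcal F$. This gives (1). □

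### 2.3. A distribution-free norm

Call a finite family $(\tau_a)$ of signed measures on $\mathbb R$ a *system* if $\|\tau_a\|_v\le1$ for each $a$ and $\sum_a|\tau_a(I)|\le1$ for each closed half-line $I$.

DEFINITION 2. Let $j\in\{0,1,\dots\}^d$. A *$j$-block* is a measure represented as
$$\mu=\sum_{a_1,\dots,a_d}z(a_1,\dots,a_d)\,\tau^1_{a_1}\otimes\cdots\otimes\tau^d_{a_d},$$
where each $(\tau^r_a)_a$ is a system with at most $2^{j_r}$ members. Let $u_r(a)$ be the $\ell^2$ norm of the coefficients with $a_r=a$. The *size* of the block is $\max_r2^{j_r/4}\|u_r\|_{\ell^4}$.

Different blocks may use unrelated systems. This freedom is what makes the norm independent of $F$.

LEMMA 2. *If $\mu$ is a $j$-block of size $s$ and $\mu'$ a $j'$-block of size $s'$, then*
$$|\phi(\mu,\mu')|\le2^{-\max_r|j_r-j'_r|/4}\,ss'.$$

PROOF. Put $M_r(a,a')=\phi(\tau^r_a,\tau'^r_{a'})$, using the one-dimensional $\phi$. The two expressions for $\phi$ show that the absolute row and column sums of $M_r$ are at most $1$. So $M_r$ and its matrix of absolute values are contractions on every $\ell^p$.

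Now $\phi(\mu,\mu')$ is the bilinear form $M_1\otimes\cdots\otimes M_d$ applied to the two coefficient arrays. Fix $r$ and use the $\ell^2$ bound in the other coordinates. If $j_r\ge j'_r$, Hölder's inequality gives
$$\begin{aligned}|\phi(\mu,\mu')|&\le\sum_{a,a'}|M_r(a,a')|\,u_r(a)u'_r(a')\le\|u_r\|_{\ell^4}\|u'_r\|_{\ell^{4/3}}\\&\le2^{j'_r/2}\|u_r\|_{\ell^4}\|u'_r\|_{\ell^4}\le2^{-(j_r-j'_r)/4}ss'.\end{aligned}$$
If $j_r<j_r'$, interchange the exponents $4$ and $4/3$. □

Let $B^2=\sum_{j\in\mathbb Z^d}2^{-\max_r|j_r|/4}$. Consider all finite sums $\sum_j\mu_j$, where $\mu_j$ is a $j$-block of size $s_j$ and $\sum s_j^2\le B^{-2}$. By Lemma 2 and the Cauchy–Schwarz inequality, $|\phi|\le1$ on pairs of such sums. Also $\delta_x$ is a $0$-block of size $1$. Lemma 1 therefore gives an admissible norm $\|\cdot\|_0$ with
$$\Big\|\sum_j\mu_j\Big\|_0\le B\Big(\sum_js_j^2\Big)^{1/2}.\tag{2}$$
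By construction, $\|\cdot\|_0$ is invariant under increasing homeomorphisms of each coordinate axis.

PROPOSITION 1. *Let $(X_i,b_i)$ be i.i.d. in $\mathbb R^d\times[0,1]$, let $p=P(b_1>0)$, and put $\mu_n=n^{-1/2}\sum_{i\le n}(b_i\delta_{X_i}-Eb_1\delta_{X_1})$. Then for all $n\ge 1$ and $x>0$,*
$$P^*\big(\|\mu_n\|_0>C\sqrt p\,(\log2n)^{d/2}+Cx\big)\le e^{-x^2}.\tag{3}$$

PROOF. First fix $N=2^L$ points $x_i=(x_{i1},\dots,x_{id})$ and weights $b_i\in[0,1]$. Let $\sigma_i$ be independent random signs. We show that
$$E\Big\|\sum_{i\le N}\sigma_ib_i\delta_{x_i}\Big\|_0^2\le CN(L+1)^d.\tag{4}$$

For each coordinate $r$, order the labels $i$ by $x_{ir}$, breaking ties arbitrarily, and take the Haar functions on this ordered set. Level $0$ consists of the constant function $1$. Level $l\in\{1,\dots,L\}$ has $2^{l-1}$ functions, each equal to $1$ and $-1$ on the two halves of a dyadic interval of labels and zero elsewhere. If $h$ has support $I_h$, put
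$$\tau_h=|I_h|^{-1}\sum_ih(i)\,\delta_{x_{ir}}.$$
A half-line picks out an initial or final segment of the labels, and so cuts at most one interval at each level. Hence each level forms a system. By orthogonality, $\delta_{x_{ir}}=\sum_hh(i)\tau_h$.

Taking tensor products, we write $\sum\sigma_ib_i\delta_{x_i}$ as a sum of $j$-blocks, $j\in\{0,\dots,L\}^d$, with coefficients
$$z(h_1,\dots,h_d)=\sum_i\sigma_ib_i\,h_1(i)\cdots h_d(i).$$
Within a block, each label contributes to just one coefficient. A coefficient involving $m$ labels has fourth moment at most $3m^2$. Minkowski's inequality gives $Eu_r(h)^4\le3|I_h|^2$, whence $E\|u_r\|_{\ell^4}^4\le6N^22^{-j_r}$. Thus $Es_j^2\le d\sqrt6\,N$, and (4) follows from (2).

Now let $(X_i',b_i')$ be an independent copy of the sample, and let $E'$ denote expectation over it. Since the norm is a supremum of integrals,
$$\|\mu_n\|_0\le U:=E'\Big\|n^{-1/2}\sum_i(b_i\delta_{X_i}-b'_i\delta_{X'_i})\Big\|_0 .$$
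By invariance, the norm of a finite combination of point masses depends on the points only through their coordinatewise order pattern. It is continuous in the coefficients. So $U$ is measurable.

Symmetrization gives $EU\le2n^{-1/2}E\|\sum\sigma_ib_i\delta_{X_i}\|_0$. Apply (4) conditionally to the points with $b_i>0$, adding points of weight zero to reach a power of two. Jensen's inequality then yields $EU\le C\sqrt p\,(\log 2n)^{d/2}$. Finally, changing one observation changes $U$ by at most $Cn^{-1/2}$, and (3) follows from the bounded differences inequality. □

## 3. THE EXACT CONSTANT

### 3.1. Sums of random vectors and convex sets

The next lemma says that a convex set which contains a normalized sum with non-negligible probability must lie close to a corresponding Gaussian vector. It is useful in dimensions almost as large as the sample size. We write $|\cdot|$ for the Euclidean norm.

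LEMMA 3. *Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. vectors in a real Euclidean space. Suppose $|\xi|^2\le T$ and that $\Sigma=E\xi\xi^{\mathsf T}$ has operator norm at most $M$. Put $Z=n^{-1/2}\sum(\xi_i-E\xi)$, and let $K$ be a non-empty closed convex set. Then*
$$\operatorname{var}\operatorname{dist}(Z,K)\le4M+2Tn^{-1/2}.\tag{5}$$
*Suppose also that $|\Theta^{-1/2}\xi|^2\le D$, where $D\ge1$ and $\Theta$ is positive definite with trace at most $2T$. If $P(Z\in K)\ge\delta>0$ and $\gamma\sim N(0,\Sigma)$, then*
$$E\operatorname{dist}(\gamma,K)^2\le C\delta^{-1}\big(M+T(D/n)^{1/3}\big),\tag{6}$$
*with an absolute constant $C$.*

PROOF. Let $\pi_K$ be the nearest point map onto $K$. The function $\operatorname{dist}(\cdot,K)$ is convex. A subgradient $v$ at $Z$ is the unit vector in the direction $Z-\pi_KZ$, or zero if $Z\in K$. With $\hat\Sigma=n^{-1}\sum\xi_i\xi_i^{\mathsf T}$, the Efron–Stein inequality bounds the variance by
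$$n^{-1}\sum_iE\langle v,\xi_i-\xi'_i\rangle^2\le2E\|\hat\Sigma\|_{\rm op}+2M.$$
The expected squared Hilbert–Schmidt norm of $\hat\Sigma-\Sigma$ is at most $T^2/n$. This proves (5).

If the distance vanishes with probability at least $\delta$, its squared mean is at most $\delta^{-1}$ times its variance. So
$$E\operatorname{dist}(Z,K)^2\le2\delta^{-1}(4M+2Tn^{-1/2}).\tag{7}$$

We pass to the Gaussian vector by Lindeberg's method. For $\eta>0$ and a standard Gaussian vector $\zeta$, put
$$\psi(z)=E\operatorname{dist}(z+\eta\Theta^{1/2}\zeta,K)^2.$$
Convexity and the triangle inequality give
$$\operatorname{dist}(z,K)^2\le\psi(z)\le2\operatorname{dist}(z,K)^2+4\eta^2T.$$
The gradient $2(z-\pi_Kz)$ of the squared distance is $2$-Lipschitz. Putting two derivatives on the squared distance and one on the Gaussian density, we obtain
$$|\partial_h^3\psi(z)|\le2\eta^{-1}|h|^2\,|\Theta^{-1/2}h|.$$

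If $h$ is $\xi-E\xi$, or a centred Gaussian vector with the same covariance, then $E(|h|^2|\Theta^{-1/2}h|)\le CT\sqrt D$. In the Gaussian case this follows from Cauchy–Schwarz and $E|h|^4\le3T^2$. Replace the summands of $Z$ one at a time by Gaussian ones, expanding to second order. For $\gamma_0\sim N(0,\operatorname{cov}\xi)$ this gives
$$|E\psi(\gamma_0)-E\psi(Z)|\le CT\eta^{-1}(D/n)^{1/2}.$$
Taking $\eta=(D/n)^{1/6}$ and using (7) proves (6) for $\gamma_0$. We obtain $\gamma$ from $\gamma_0$ by adding an independent standard normal multiple of $E\xi$, and $|E\xi|^2\le M$. So (6) holds for $\gamma$. □

### 3.2. Low and high frequencies

By an increasing diffeomorphism in each coordinate, we replace $\mathbb R^d$ by $(0,1)^d$ for the rest of Section 3. This preserves $\phi$ and the existence of densities.

Let $e_k(u)=\exp(\mathrm i\pi k\cdot u)$. In $L^2((-1,1)^d)$ we have
$$1\{u\ge0\}=\sum_kw_ke_k(u),\qquad w_k=\prod_{r=1}^dw(k_r),$$
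where each $k_r$ is zero or odd, $w(0)=\frac12$, and $w(l)=1/(\mathrm i\pi l)$ for odd $l$.

Give $0$ level $0$, and give an odd $l$ level $j$ if $2^{j-1}\le|l|<2^j$. Level $j$ has at most $2^j$ members. The sum of $|w(l)|$ over level $j$ tends to $(\log2)/\pi$ as $j\to\infty$, and the sum of $|w(l)|^2$ is at most $C2^{-j}$.

Let $\Gamma(L)$ be the set of $k$ whose coordinates have levels adding up to at most $L$. The number of possible vectors of levels is asymptotic to $L^d/d!$. Hence, as $L\to\infty$,
$$|\Gamma(L)|\le(L+1)^d2^L,\qquad\sum_{k\in\Gamma(L)}|w_k|\sim\kappa_d(L\log2)^d,\qquad\sum_{k\notin\Gamma(L)}|w_k|^2\le CL^{d-1}2^{-L}.\tag{8}$$

For $n\ge16$ define
$$L_n=\lceil\log_2(n(\log n)^d)\rceil,\qquad\Gamma_n=\Gamma(L_n),\qquad T_n=\sum_{k\in\Gamma_n}|w_k|,$$
$$W_n=\sum_{k\in\Gamma_n}w_ke_k,\qquad V_n(u)=1\{u\ge0\}-W_n(u).$$
These functions are real, and
$$T_n\sim\kappa_d(\log n)^d,\qquad\int V_n^2=o(1/n),\qquad\sup_u|V_n(u)|\le C.\tag{9}$$
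The first two statements follow from (8). For the third, consider the level $j\ge1$ part of the one-dimensional series. It is the sum of $2\sin(\pi lu)/(\pi l)$ over odd $l\in[2^{j-1},2^j)$. Let $v$ be the distance from $u$ to the integers. The sum is at most $C2^jv$ in absolute value because $|\sin\pi lu|\le\pi lv$, and at most $C/(2^jv)$ by partial summation. The smaller of these bounds is summable over $j$, uniformly in $u$. Since $W_n$ is a sum of distinct products of level parts, it is uniformly bounded.

For a finite set $\Gamma$ of frequencies, regard $\mathbb C^\Gamma$ as a real Euclidean space and put
$$Z_\Gamma(\mu)=\Big(|w_k|^{1/2}\int e_k\,d\mu\Big)_{k\in\Gamma},\qquad Q(z,z')=\operatorname{Re}\sum_{k\in\Gamma}\frac{w_k}{|w_k|}\,\bar z_kz'_k.$$
Then $|Q(z,z')|\le|z||z'|$, and
$$\phi(\mu,\nu)=Q\big(Z_{\Gamma_n}(\mu),Z_{\Gamma_n}(\nu)\big)+\iint V_n(t-s)\,\mu(ds)\,\nu(dt).\tag{10}$$

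DEFINITION 3. Put $\epsilon_n=(\log\log n)^{-1/2}$. For $m\ge16$, a measure $\mu$ is *$m$-regular* if

(a) $\|\mu\|_v\le2\sqrt m$;

(b) $|Z_{\Gamma_m}(\mu)|\le(1+\epsilon_m)\sqrt{T_m}$;

(c) $\sup_s|\int V_n(\pm(t-s))\,\mu(dt)|\le\epsilon_n\sqrt{T_nT_m/n}$ for both signs and all $16\le n\le m$.

The definition does not involve any underlying distribution. If one of $\mu,\nu$ is $n$-regular and the other is $m$-regular, with $n\le m$, then (a) for the former and (c) for the latter give
$$\big|\phi(\mu,\nu)-Q\big(Z_{\Gamma_n}(\mu),Z_{\Gamma_n}(\nu)\big)\big|\le2\epsilon_n\sqrt{T_nT_m}.\tag{11}$$

A *weight* is a Borel function $b$ with values in $[0,1]$, and $b\mu$ is the measure $b(x)\mu(dx)$. Suppose $F$ has a density $f$ with $f\le M$ on $\{b>0\}$. Then $Z_\Gamma(b\alpha_n)$ is the normalized sum of Lemma 3 for $\xi=b(X)(|w_k|^{1/2}e_k(X))_{k\in\Gamma}$. The conditions on $\xi$ in that lemma hold with this $M$ and with
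$$T=\sum_{k\in\Gamma}|w_k|,\qquad D=|\Gamma|,\qquad(\Theta z)_k=|w_k|z_k.\tag{12}$$
Only the bound on $\Sigma$ needs comment. By Parseval's identity and $|w_k|\le2^{-d}$, we have $E\langle z,\xi\rangle^2\le M2^d\sum|w_k||z_k|^2\le M|z|^2$.

LEMMA 4. *Suppose $F$ has a density which is bounded by some $M$ on $\{b>0\}$. Then $b\alpha_m$ is $m$-regular with probability tending to one.*

PROOF. Condition (a) always holds. The variable $|Z_{\Gamma_m}(b\alpha_m)|$ has second moment at most $T_m$, and bounded variance by (5) with $K=\{0\}$. Since $\epsilon_m\sqrt{T_m}\to\infty$, Chebyshev's inequality gives (b).

For (c), first fix $n$. The supremum over $s$ is then $O_P(1)$ as $m\to\infty$. Indeed $W_n$ involves finitely many $e_k$, and the indicators of orthants multiplied by $b$ form a Donsker class (VAN DER VAART & WELLNER, 1996). The right-hand side of (c) tends to infinity. It therefore suffices to treat $n_1\le n\le m$, for an $n_1$ of our choice.

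Choose $c_0>0$ with $T_n\ge2c_0\log n$ for all $n\ge16$. For given $n$, $s$ and sign, put
$$Y(s)=\sqrt m\int V_n(\pm(t-s))\,(b\alpha_m)(dt),\qquad x=c_0\epsilon_n\Big(\frac{m\log m\log n}{n}\Big)^{1/2}.$$
It is enough to show that $\sup_s|Y(s)|\le2x$ for all these $n$ and both signs, with probability tending to one.

By (9), $Y(s)$ is a sum of $m$ independent centred variables bounded by $C$. For $n_1$ large, each has variance at most $1/n$. Let $q=4d+3$ and $\lambda=q(\log m)/x$. Since $n/\log n\le m/\log m$,
$$\lambda^2=\Big(\frac q{c_0\epsilon_n}\Big)^2\frac{n\log m}{m\log n}\le\frac C{\epsilon_n^2}.$$
The inequality $e^y\le1+y+y^2e^{|y|}$ and the exponential Markov inequality give
$$\begin{aligned}P(|Y(s)|>x)&\le2\exp\big(-\lambda x+(m/n)\lambda^2e^{C\lambda}\big)\\&\le2\exp\Big(-q\log m+\frac{Ce^{C/\epsilon_n}}{\epsilon_n^2\log n}\log m\Big)\le2m^{1-q}\end{aligned}$$
for $n_1$ large, because the last fraction tends to zero. Divide the cube into $m^{4d}$ cells of side $m^{-4}$. A union bound shows that, with probability tending to one, $|Y(s)|\le x$ at all cell centres, for all $n_1\le n\le m$ and both signs.

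It remains to move $s$ within a cell. Except with probability $O(m^{-2})$, no two observations of positive weight are within $m^{-4}$ of each other in any coordinate. The indicator part of $V_n$ then changes at no more than $d$ such observations, and its centring term changes by at most $dMm^{-3}$. The Lipschitz constant of $W_n$ for the maximum norm is at most $\pi d2^{L_n}T_n$, which is at most $m^2$ for large $m$. So $Y(s)$ changes by at most $d+1$ for large $m$. Since $x\ge c_0\epsilon_m\log m\to\infty$, the proof is complete. □

### 3.3. The lower bound

We prove a statement which mentions no norm. However one selects two sets of samples of non-negligible probability, they contain a pair with a large remainder.

PROPOSITION 2. *Let $F,G$ have densities $f,g$, let $b$ be a weight, and let $\delta>0$. Let $(n,n')$ run through a sequence of pairs tending to infinity, with $n'/n$ bounded away from $0$ and $\infty$. For each pair let $A$ be a set of samples of size $n$ from $F$, and $A'$ a set of samples of size $n'$ from $G$, both of outer probability at least $\delta$. Write $\alpha=\sqrt n(F_n-F)$ and $\beta=\sqrt{n'}(G_{n'}-G)$. Then*
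$$\liminf\ (\log n)^{-d}\sup_{A\times A'}\phi(\alpha,b\beta)\ \ge\ \kappa_d\int b\sqrt{fg}.\tag{13}$$

PROOF. The integral in (13) is unchanged by our passage to the unit cube. We may remove events of probability tending to zero from $A$ and $A'$; their outer probabilities will eventually still exceed $\delta/2$.

*Truncation.* Given $\eta>0$, choose $M$ so large that $F(f>M)\le\eta^2$ and $G(g>M)\le\eta^2$. Put $a=1\{f\le M\}$ and $a'=b1\{g\le M\}$. We have
$$\phi(\alpha,b\beta)-\phi(a\alpha,a'\beta)=\phi((1-a)\alpha,b\beta)+\phi(a\alpha,(b-a')\beta).$$
By Proposition 1 and the admissibility of $\|\cdot\|_0$, we may suppose that this is at most $C\eta(\log n)^d$ in absolute value throughout $A\times A'$. Since $\eta$ is arbitrary and $M$ may be taken arbitrarily large, it suffices to prove (13) for $\phi(a\alpha,a'\beta)$, with $\int aa'\sqrt{fg}$ on the right.

*Reduction to $o(n)$ frequencies.* Let $m=\min(n,n')$ and take $\Gamma=\Gamma(L)$ with $L=\lfloor\log_2(m/(\log m)^{d+1})\rfloor$. Define $T$ and $D$ by (12). By (8),
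$$D=o(m),\qquad T\sim T_m\sim\kappa_d(\log n)^d.$$
The expectation of $|Z_{\Gamma_m\setminus\Gamma}(a\alpha)|^2$ is at most $T_m-T=o(T)$, and the same holds for $a'\beta$. By Markov's inequality we may suppose that these squared lengths are $o(T)$ uniformly on $A$ and $A'$. By Lemma 4 we may suppose that $a\alpha$ is $n$-regular on $A$ and that $a'\beta$ is $n'$-regular on $A'$. Then (11) gives
$$\phi(a\alpha,a'\beta)=Q\big(Z_\Gamma(a\alpha),Z_\Gamma(a'\beta)\big)+o(T)$$
uniformly on $A\times A'$.

Let $K$ and $K'$ be the closed convex hulls of the values of $Z_\Gamma(a\alpha)$ on $A$ and of $Z_\Gamma(a'\beta)$ on $A'$. Since $Q$ is bilinear over the reals,
$$\sup_{A\times A'}\phi(a\alpha,a'\beta)=\sup_{K\times K'}Q+o(T).\tag{14}$$
The event $\{Z_\Gamma(a\alpha)\in K\}$ is measurable and contains $A$, so it has probability at least $\delta/2$. The same holds for $K'$. Let $\gamma,\gamma'$ be the corresponding Gaussian vectors of Lemma 3. By (6), their expected squared distances from $K$ and $K'$ are $o(T)$. Also $E|\gamma|^2\le T$ and $E|\gamma'|^2\le T$. Thus for *any* joint distribution of $\gamma$ and $\gamma'$, Cauchy–Schwarz gives
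$$\sup_{K\times K'}Q\ \ge\ EQ(\pi_K\gamma,\pi_{K'}\gamma')=EQ(\gamma,\gamma')+o(T).\tag{15}$$

*Choice of the joint distribution.* Define an operator $J$ on $L^2((-1,1)^d)$ by
$$Je_k=\chi_ke_k,\qquad\chi_k=\prod_{r:\,k_r\ne0}(\mathrm i\operatorname{sgn}k_r),\qquad k\in\mathbb Z^d.$$
It is unitary and preserves real functions, and $w_k\chi_k=|w_k|$. Let $\mathbb W$ be real Gaussian white noise on $(-1,1)^d$, extended linearly to complex functions. Then $\mathbb W\circ J$ is also white noise. Extend $y=a\sqrt f$ and $y'=a'\sqrt g$ by zero to $(-1,1)^d$. The vectors with components
$$\gamma_k=|w_k|^{1/2}\,\mathbb W(e_ky),\qquad\gamma'_k=|w_k|^{1/2}\,\mathbb W(J(e_ky'))$$
have the required distributions, and
$$EQ(\gamma,\gamma')=\operatorname{Re}\sum_{k\in\Gamma}w_k\int\bar e_k\,y\,J(e_ky').\tag{16}$$

For a trigonometric polynomial $v$ we have $J(e_kv)=\chi_ke_kv$ once $\min_r|k_r|$ exceeds its degree. Approximating $y'$ in $L^2$ by such polynomials shows that $J(e_ky')-\chi_ke_ky'\to0$ in $L^2$ as $\min_r|k_r|\to\infty$. In that limit the $k$th term of (16) is $|w_k|(\int yy'+o(1))$. Every term has modulus at most $|w_k|$. For fixed $R$, the frequencies in $\Gamma$ with $\min_r|k_r|\le R$ contribute $O(L^{d-1})=o(T)$ to $\sum|w_k|$. Therefore
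$$EQ(\gamma,\gamma')=T\Big(\int aa'\sqrt{fg}+o(1)\Big).$$
Together with (14) and (15), this proves the proposition. □

PROOF OF THEOREM 1. Suppose that $A=\{\|F_n-F\|_n\le(1-\epsilon)\rho_n\}$ has outer probability at least $\delta>0$ along a subsequence. Take $G=F$, $A'=A$ and $b=1$. By (1), $\phi(\alpha,\beta)\le(1-\epsilon)^2\kappa_d(\log n)^d$ on $A\times A$. This contradicts (13). □

NOTE 1. One may instead insist on the rate $n^{-1/2}$ and ask how small the remainder can be. Suppose $F$ has a density and $\|F_n-F\|=O_P(n^{-1/2})$. Suppose also that $|\phi(\mu,\nu)|\le\omega(\max(\|\mu\|,\|\nu\|))$ whenever $F+\mu$ and $F+\nu$ are empirical distributions, with $\omega$ non-decreasing. Proposition 2 gives $\omega(R/\sqrt n)\ge(1-o(1))\rho_n^2$ for some $R$. Hence
$$\liminf_{r\downarrow0}\frac{\omega(r)}{r^2(\log(1/r))^d}>0 .$$
This leaves room for first order differentiability along distribution functions, but not for a quadratic remainder.

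### 3.4. A norm attaining the bound

Regular measures give the right constant, while $\|\cdot\|_0$ covers all distributions. We join the two by Lemma 1.

PROOF OF THEOREM 2. Put $R_m=(1+3\epsilon_m)\sqrt{T_m}$, so that $R_m\sim\sqrt m\,\rho_m$. Suppose one of $\mu,\nu$ is $n$-regular and the other is $m$-regular, with $n\le m$. Since $\Gamma_n\subset\Gamma_m$, condition (b) and (11) give
$$|\phi(\mu,\nu)|\le\big((1+\epsilon_n)(1+\epsilon_m)+2\epsilon_n\big)\sqrt{T_nT_m}\le R_nR_m.\tag{17}$$

By Proposition 1 there is $C_1\ge1$, depending only on $d$, such that $\|b\alpha_m\|_0\le C_1R_m$ with probability tending to one, for every $F$ and every weight $b$. Put
$$\begin{aligned}\mathcal A_1&=\{\mu/R_m:\ m\ge16,\ \mu\text{ is }m\text{-regular},\ \|\mu\|_0\le C_1R_m\},\\\mathcal A_2&=\{\mu:\ \|\mu\|_0\le1/C_1\}.\end{aligned}$$
We have $|\phi|\le1$ on $\mathcal A_1\times\mathcal A_1$ by (17). The same holds for all other pairs from $\mathcal A_1\cup\mathcal A_2$, because $\|\cdot\|_0$ is admissible. Also $\mathcal A_2$ contains a fixed multiple of every $\delta_x$.

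Let $\|\cdot\|$ be the norm which Lemma 1 associates with $\mathcal A_1\cup\mathcal A_2$. It is admissible and lies between multiples of $\|\cdot\|_\infty$ and $\|\cdot\|_v$. It satisfies $\|\mu\|\le C_1\|\mu\|_0$, so (ii) follows from Proposition 1.

Now let $F$ have density $f$. Given $\eta>0$, choose $M$ with $F(f>M)\le\eta^2$ and put $a=1\{f\le M\}$. By Lemma 4, $a\alpha_n/R_n\in\mathcal A_1$ with probability tending to one. Using Proposition 1 for the rest of $\alpha_n$, we find that with probability tending to one
$$\|\alpha_n\|\le R_n+C_1\|(1-a)\alpha_n\|_0\le R_n+C\eta(\log n)^{d/2}.$$
Since $\eta$ is arbitrary, this is the upper half of (i). The lower half is Theorem 1. □

## 4. NON-PARAMETRIC MAXIMUM LIKELIHOOD WITH CENSORED DATA

The integral enters the likelihood equations for a cumulative hazard function (GILL, 1987; Example 3). One might hope that the solution is smoother than the equations. We show that it is subject to the same logarithm.

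Let $(X_i,\Delta_i)$ be i.i.d. in $[0,\infty)\times\{0,1\}$, with $\Delta_i=0$ denoting censoring. Describe their distribution by the pair $H=(H^0,H^1)$, where $H^j(A)=P(X\in A,\Delta=j)$, and let $H_n$ be its empirical version. Put $Y(t)=P(X\ge t)$ and fix $\tau$ with $Y(\tau)>0$. The Nelson–Aalen and Kaplan–Meier estimators at $\tau$ are the values at $H_n$ of
$$\Lambda(H)=\int_{[0,\tau]}\frac{dH^1}{Y},\qquad S(H)=\prod_{[0,\tau]}\Big(1-\frac{dH^1}Y\Big).$$

We suppose that $H^0,H^1$ have densities $h^0,h^1$. For another distribution $H'$, with at-risk function $Y'$, write $\mu=H'-H=(\mu^0,\mu^1)$ and $\mu_-(t)=(\mu^0+\mu^1)[0,t)$. The derivatives at $H$ are
$$\mathrm d\Lambda(H).\mu=\int_{[0,\tau]}\Big(\frac{d\mu^1}Y+\frac{\mu_-\,dH^1}{Y^2}\Big),\qquad\mathrm dS(H)=-S(H)\,\mathrm d\Lambda(H).$$
For $\psi=\Lambda$ or $S$, let $\operatorname{Rem}_\psi(H')=\psi(H')-\psi(H)-\mathrm d\psi(H).\mu$.

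DEFINITION 4. A norm on pairs of signed measures gives $\psi$ a *quadratic remainder* at $H$ if there are $C_0,\eta>0$ such that $|\operatorname{Rem}_\psi(H')|\le C_0\|H'-H\|^2$ for all empirical distributions $H'$ with $Y'(\tau)>0$ and $\|H'-H\|\le\eta$. The norm is *measurable* if $\|H_n-H\|$ is a random variable for every $n$.

Any extension of $\psi$ which has the above derivative and is twice Fréchet differentiable at $H$ provides a quadratic remainder.

THEOREM 3. *Suppose that $H^0,H^1$ have densities, that $Y(\tau)>0$, and that*
$$I=\int_0^\tau Y^{-2}\sqrt{h^0h^1}\,dt>0.$$

(i) *If a measurable norm gives $\Lambda$ or $S$ a quadratic remainder at $H$, then for some $c>0$,*
$$P\big(\|H_n-H\|\le c\sqrt{(\log n)/n}\big)\to0.$$

(ii) *There is a measurable norm, depending on $H$ and $\tau$, which gives both functionals a quadratic remainder at $H$ and satisfies $\|H_n-H\|=O_P(\sqrt{(\log n)/n})$.*

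PROOF. Put $b=Y(\tau)^2Y^{-2}1_{[0,\tau]}$, a weight of bounded variation, and $\|\mu\|_\infty=\|\mu^0\|_\infty+\|\mu^1\|_\infty$. Since $Y'=Y-\mu_-$,
$$\frac1{Y'}=\frac1Y+\frac{\mu_-}{Y^2}+\frac{\mu_-^2}{Y^2Y'}.$$
Integrating with respect to $H'^1$, we find for small $\|\mu\|_\infty$ that
$$\operatorname{Rem}_\Lambda(H')=Y(\tau)^{-2}\int\mu_-\,b\,d\mu^1+O(\|\mu\|_\infty^2).\tag{18}$$
As $1/Y$ has bounded variation on $[0,\tau]$, we also have $\Lambda(H')-\Lambda(H)=O(\|\mu\|_\infty)$. Further, $S(H)=e^{-\Lambda(H)}$ and $\log S(H')=-\Lambda(H')+O(\sum_t\mu^1\{t\}^2)$. Therefore
$$\operatorname{Rem}_S(H')=-S(H)\operatorname{Rem}_\Lambda(H')+O\Big(\|\mu\|_\infty^2+\sum_t\mu^1\{t\}^2\Big).\tag{19}$$

For (ii), take
$$\|\mu\|=\|\mu^0\|_0+\|\mu^1\|_0+\|b\mu^1\|_0.$$
The rate follows from Proposition 1. Since $\mu^0+\mu^1$ has total mass zero, the integral in (18) equals $-\phi(b\mu^1,\mu^0+\mu^1)$. Also
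$$\sum_t\mu^1\{t\}^2=2\phi(\mu^1,\mu^1)-\mu^1(\mathbb R)^2\le2\|\mu^1\|_0^2.$$
As $\|\cdot\|_0$ dominates a multiple of the supremum norm, both remainders are $O(\|\mu\|^2)$.

To check measurability, note that each of the three measures is a finite sum of atoms minus a non-negative atomless measure. The $\|\cdot\|_0$ norm of such a measure is a continuous function of the ordered atom sizes and the masses of the gaps between atoms, including the two unbounded gaps. When the atomless part has full support, this follows from invariance under increasing homeomorphisms and $\|\cdot\|_0\le C\|\cdot\|_v$. The general case follows by approximation in total variation.

For (i), put $r_n=c\sqrt{(\log n)/n}$, with $c$ so small that $9C_0c^2<S(H)I/\pi$. Suppose that $P(\|H_n-H\|\le r_n)\ge2\delta>0$ along a subsequence. Choose $R$ so large that the event
$$\mathcal E=\{\|H_n-H\|\le r_n,\ \ \|H_n-H\|_\infty\le Rn^{-1/2},\ \text{ no ties}\}$$
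has probability at least $\delta$. Fix a value of $(\Delta_1,\dots,\Delta_n)$ given which $\mathcal E$ still has probability at least $\delta$.

Let $\theta_j>0$ be the total mass of $H^j$. Conditionally, the vector $u$ of censored times and the vector $v$ of uncensored times are independent samples from $F=H^0/\theta_0$ and $G=H^1/\theta_1$. Their sizes satisfy $|n_j/n-\theta_j|\le Rn^{-1/2}$, by the definition of $\mathcal E$.

By Fubini's theorem, the points of $\mathcal E$ whose section in a given direction has probability less than $\delta/3$ have total probability at most $\delta/3$. So there is $(u_0,v_0)\in\mathcal E$ for which both
$$A=\{u:(u,v_0)\in\mathcal E\},\qquad A'=\{v:(u_0,v)\in\mathcal E\}$$
have probability at least $\delta/3$. For $(u,v)\in A\times A'$, the difference $\mu=H_n-H$ satisfies
$$\mu(u,v)=\mu(u,v_0)+\mu(u_0,v)-\mu(u_0,v_0).$$
Hence $\|\mu(u,v)\|\le3r_n$. For large $n$ it follows that
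$$|\operatorname{Rem}_\psi|\le9C_0c^2(\log n)/n\quad\text{on }A\times A'.\tag{20}$$

We now evaluate (18), with error terms uniform on $A\times A'$. There $\|\mu\|_\infty=O(n^{-1/2})$, and every atom of $\mu^0$ or $\mu^1$ has size $1/n$. Split $\mu_-$ into $\mu^0_-+\mu^1_-$. The measure $d(\mu^1)^2$ is $2\mu^1_-\,d\mu^1$ plus the squared jumps, so partial integration gives $\int\mu^1_-\,b\,d\mu^1=O(1/n)$. Common atoms of $\mu^0$ and $\mu^1$ contribute at most $1/n$ to $\phi(\mu^0,b\mu^1)$. Thus
$$\int\mu_-\,b\,d\mu^1=\phi(\mu^0,b\mu^1)+O(1/n).$$

Let $\alpha,\beta$ be the empirical processes of $u,v$. Then
$$\mu^0=\frac{\sqrt{n_0}}n\,\alpha+\Big(\frac{n_0}n-\theta_0\Big)F,\qquad\mu^1=\frac{\sqrt{n_1}}n\,\beta+\Big(\frac{n_1}n-\theta_1\Big)G.$$
The supremum norms of $\alpha$ and $\beta$ are bounded, and so is that of $b\beta$, since $b$ has bounded variation. Consequently
$$\phi(\mu^0,b\mu^1)=\frac{\sqrt{n_0n_1}}{n^2}\,\phi(\alpha,b\beta)+O(1/n).$$
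Proposition 2, with $\kappa_1=1/\pi$, now gives
$$\sup_{A\times A'}\operatorname{Rem}_\Lambda\ \ge\ \Big(\frac I\pi-o(1)\Big)\frac{\log n}n.$$
By (19), the same bound multiplied by $S(H)$ holds for $\sup|\operatorname{Rem}_S|$. In either case this contradicts (20). □

NOTE 2. The logarithm is caused by the censoring. If there is none, so that $\mu^0=0$, the calculation above bounds both remainders by a multiple of $\|\mu^1\|_\infty^2+\sum_t\mu^1\{t\}^2$. The square root of this expression is a norm in which $H_n-H$ is $O_P(n^{-1/2})$.
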